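# A Short Proof of Global Convergence for the Dynamic Control of Infeasibility Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The Dynamic Control of Infeasibility method solves nonlinear programming problems by keeping its iterates inside trust cylinders. The global convergence theorem of Siqueira and Gomes gives one stationary limit point, and requires three further conditions to make all limit points stationary. We give a short, self-contained proof that all limit points are stationary without these three conditions. We keep the four basic hypotheses: smoothness, boundedness, short restorations and small second order corrections. We also state two conventions implicit in the earlier analysis: the trust region restarts from a radius bounded away from zero, and it bounds the scaled step. An example shows that the second cannot simply be omitted. The proof rests on a function of the algorithm's state that never increases.

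**Keywords** nonlinear programming · trust cylinders · global convergence · interior point

**Mathematics Subject Classification (2020)** 65K05 · 90C30

## 1 Introduction

In this paper, we simplify the global convergence theory of the Dynamic Control of Infeasibility (DCI) method. The method was introduced for equality constraints by Bielschowsky and Gomes [2], and extended to inequalities by Siqueira and Gomes [7, 8]. A later implementation is described in [6], and the trust funnel [5] is a related strategy.

The main theorem of [8] has two parts. Under four hypotheses, some limit point of the iterates is stationary. Under three more conditions on the steps and the multipliers, all of them are. The proof uses six lemmas and refers to [2] for most of the arguments. It sums the variations of the Lagrangian over blocks of iterations in which a parameter $\rho_{\max}$ is constant, and shows, separately for each part, that this parameter stays away from zero.

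We replace this analysis by one observation. Let $L_{ref}$ be the reference value of the Lagrangian $L$ stored by the method. For a suitable constant $K$, the quantity

$$L+L_{ref}+4K\rho_{\max}$$

decreases by at least half of the tangential reduction, *whether or not $\rho_{\max}$ changes*. The tangential reductions are therefore summable, and one short argument excludes every nonstationary limit point. Both parts follow at once, and the three extra conditions are never used. We work under the four hypotheses of [8] and two trust region conventions implicit there, stated below as C1 and C2.

Several ingredients are borrowed. The estimates for a single normal or tangential step, and the idea of comparing their orders $\rho$ and $\sqrt\rho$ in the cylinder radius, come from [2, 8]. We prove them again in the form we need. Bounding the distance travelled by the decrease obtained is a classical trust region device [3, Theorem 6.4.6], usually attributed to Thomas [9]. Merit functions that appear only in the analysis are used, for instance, in [1, 4]. To our knowledge, the function above and the removal of the extra conditions are new.

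Section 2 recalls the method. Section 3 contains the proof, followed by a discussion of the scaling of the trust region. Section 4 concludes.

## 2 The Method

Consider the problem

$$\min f(x)\quad\text{s.t.}\quad c_E(x)=0,\quad c_I(x)\ge 0, \tag{2.1}$$

with $x\in\mathbb R^n$ and $m_I$ inequalities, and write $c=(c_E,c_I)$. A point $x^*$ is *stationary* if it is feasible and there is $\lambda^*=(\lambda_E^*,\lambda_I^*)$ such that

$$\nabla f(x^*)+\nabla c(x^*)^T\lambda^*=0,\qquad \lambda_I^*\le0,\qquad c_I(x^*)^T\lambda_I^*=0 .$$

With slacks $s>0$ and $z=(x,s)$, define

$$h(z)=\begin{bmatrix}c_E(x)\\ c_I(x)-s\end{bmatrix},\qquad \beta(z)=-\sum_{i=1}^{m_I}\ln s_i,\qquad L(z,\lambda,\mu)=f(x)+\mu\beta(z)+\lambda^Th(z).$$

The trust cylinder of radius $\rho$ is $\mathcal C(\rho)=\{z:\|h(z)\|\le\rho\}$.

Iteration $k\ge1$ takes a normal step from $z^{k-1}$ to $z_c^k=(x_c^k,s_c^k)$, and then a tangential step to $z^k$. With $e=(1,\dots,1)^T$ and $S_c^k=\operatorname{diag}(s_c^k)$, let

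$$\Lambda^k=\begin{bmatrix}I&0\\0&S_c^k\end{bmatrix},\qquad A^k=\nabla h(z_c^k)\Lambda^k,\qquad g^k=\begin{bmatrix}\nabla f(x_c^k)\\-\mu^ke\end{bmatrix},$$

$$\zeta^k=\Lambda^k\nabla_zL(z_c^k,\lambda^k,\mu^k)=\begin{bmatrix}\nabla f(x_c^k)+\nabla c(x_c^k)^T\lambda^k\\-\mu^ke-S_c^k\lambda_I^k\end{bmatrix}.$$

We list only those rules of [8] that the proof needs. The parameters satisfy $\varepsilon_\mu,\eta_1,\alpha_R\in(0,1)$ and $\alpha,\alpha_\rho,r,\rho_{\max}^0>0$.

**Normal step.** Starting from $z^{k-1}$, a point outside the current cylinder $\mathcal C(\rho)$ is *restored* to it, and $\rho$ is updated. This may be repeated. An update that reduces $\rho$ at least halves it. The output satisfies

$$\|h(z_c^k)\|\le\min\{\rho^k,\|h(z^{k-1})\|\},\qquad s_c^k\ge\varepsilon_\mu s^{k-1}, \tag{2.2}$$

$$10^{-4}\,\frac{\rho_{\max}^{k-1}\|\zeta^k\|}{\|g^k\|+1}\le\rho^k\le\rho_{\max}^{k-1}\|\zeta^k\|, \tag{2.3}$$

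$$0\le\mu^k\le\min\{\mu^{k-1},\alpha_\rho\rho^k,\alpha_\rho(\rho^k)^2\},\qquad\lambda_I^k\le\alpha(\mu^k)^re. \tag{2.4}$$

**Tangential step.** The model is $q_k(\delta)=(\zeta^k)^T\delta+\frac12\delta^TB^k\delta$, with $B^k=\operatorname{diag}(B_x^k,B_s^k)$. Given a radius $\Delta$, call $\delta=(\delta_x,\delta_s)$ *admissible* if $\delta_s\ge(\varepsilon_\mu-1)e$ and $\delta$ lies in the trust region. We allow either the *scaled* region $\|\delta\|_\infty\le\Delta$ or the *unscaled* region $\|\Lambda^k\delta\|_\infty\le\Delta$.

A trial step is an admissible $\delta_t$ such that

$$A^k\delta_t=0,\qquad q_k(\delta_t)\le q_k(-t\zeta^k)\quad\text{whenever $t\ge0$ and $-t\zeta^k$ is admissible.} \tag{2.5}$$

The trial point is $z^+=z_c^k+\Lambda^k(\delta_t+\delta_{soc})$, where the second order correction $\delta_{soc}$, possibly zero, preserves $s^+\ge\varepsilon_\mu s_c^k$. It is accepted as $z^k$ if

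$$\|h(z^+)\|\le2\rho^k\qquad\text{and}\qquad L(z^+,\lambda^k,\mu^k)-L_c^k\le\eta_1q_k(\delta_t), \tag{2.6}$$

where $L_c^k=L(z_c^k,\lambda^k,\mu^k)$. Otherwise a new trial is made with radius $\alpha_R\Delta$.

**Update of $\rho_{\max}$.** Denote the tangential reduction and the normal variation of the Lagrangian by

$$T_k=L_c^k-L(z^k,\lambda^k,\mu^k),\qquad N_{k+1}=L_c^{k+1}-L(z^k,\lambda^k,\mu^k).$$

These are $-\Delta L_T^k$ and $\Delta L_N^{k+1}$ in [8]. We have $L_c^{k+1}-L_c^k=N_{k+1}-T_k$, and $T_k\ge0$ by (2.5) and (2.6). Writing $G_k=L_{ref}^k-L_c^k$, the updates are

$$\rho_{\max}^{k+1}=\begin{cases}\rho_{\max}^k/2&\text{if }2N_{k+1}\ge G_k+T_k,\\ \rho_{\max}^k&\text{otherwise,}\end{cases} \tag{2.7}$$

$$L_{ref}^{k+1}=\begin{cases}L_c^{k+1}&\text{if }2N_{k+1}>T_k,\\ L_{ref}^k&\text{otherwise.}\end{cases} \tag{2.8}$$

The reference value is initially $+\infty$. The first iteration thus leaves $G_1\in\{0,+\infty\}$ and $\rho_{\max}^1\in\{\rho_{\max}^0,\rho_{\max}^0/2\}$.

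We say that the method *generates an infinite sequence* if all of these steps are completed for every $k$. The stopping test plays no other role.

## 3 Global Convergence

We use the four hypotheses of [8]. Constants implied by $\mathcal O(\cdot)$ do not depend on the iteration or on the trial.

**Hypothesis H1** *Both $f$ and $c$ have continuous second derivatives.*

**Hypothesis H2** *There is a common bound for $z_c^k$, $z^k$, $B^k$ and $\lambda^k$.*

**Hypothesis H3** *Every restoration from a point $y$ succeeds, and has length $\mathcal O(\|h(y)\|)$.*

**Hypothesis H4** *In every trial, $\|\delta_{soc}\|=\mathcal O(\|\delta_t\|^2)$.*

We also fix two conventions about the trust region.

**C1** *The first radius tried in each iteration is at least a constant $\Delta_{\min}>0$.*

**C2** *The radius bounds the scaled step, that is, $\|\delta_t\|=\mathcal O(\Delta)$.*

Neither is listed in [8], but both are used there. C1 appears in the proof of Lemma 7 of that paper. C2 is automatic for the scaled region, and for the unscaled one if $m_I=0$ or the slacks stay away from zero. The algorithm in [8] is printed with the unscaled region, while the proof of its Lemma 3, carried over from the case $\Lambda^k=I$, measures the radius in the scaled variables. Section 3.1 shows that the theorem of [8] fails if C2 is simply dropped, and gives a substitute for the unscaled region.

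By H1, H2, (2.3) and (2.4), the sequences $\Lambda^k$, $g^k$, $\zeta^k$ and $\rho^k$ are bounded. Since the slacks are bounded above, $\beta$ is bounded below on the iterates, and so is $L_c^k$.

The proof takes three lemmas. The first limits the effect of a normal step.

**Lemma 1** *Under H1–H3, $\|z_c^{k+1}-z^k\|=\mathcal O(\rho^k)$, and there is $K>0$ such that $N_{k+1}\le K\rho_{\max}^k$ for all $k\ge1$.*

*Proof* Let the restorations of iteration $k+1$, if any, start at $y_0=z^k,y_1,\dots$, with radii $\rho_0,\rho_1,\dots$. We have $\rho_0<\|h(z^k)\|$. For $j\ge1$ we have $\rho_j<\|h(y_j)\|\le\rho_{j-1}$, so $\rho_j\le\rho_{j-1}/2$. Hence $\sum_j\|h(y_j)\|\le3\|h(z^k)\|\le6\rho^k$, and H3 gives the first claim.

Next, write

$$\begin{aligned}N_{k+1}={}&\big[f(x_c^{k+1})-f(x^k)\big]+\big[(\lambda^{k+1})^Th(z_c^{k+1})-(\lambda^k)^Th(z^k)\big]\\&+\mu^{k+1}\big[\beta(z_c^{k+1})-\beta(z^k)\big]-(\mu^k-\mu^{k+1})\beta(z^k).\end{aligned}$$

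The first bracket is $\mathcal O(\rho^k)$ by the first claim. So is the second, since $\|h(z_c^{k+1})\|\le\|h(z^k)\|\le2\rho^k$. The third is at most $m_I\ln(1/\varepsilon_\mu)$ by (2.2), and $-\beta(z^k)$ is bounded above. As $0\le\mu^{k+1}\le\mu^k\le\alpha_\rho\rho^k$, the sum is at most a constant times $\rho^k$. Finally, $\rho^k\le2\|\zeta^k\|\rho_{\max}^k$ by (2.3). □

The second lemma is the key to the simplification.

**Lemma 2** *Under H1–H3, $G_k\ge0$ for all $k\ge1$, and $\sum_kT_k<\infty$.*

*Proof* If $2N_{k+1}\le T_k$, then $L_{ref}$ is unchanged and

$$L_c^{k+1}\le L_c^k-T_k/2, \tag{3.1}$$

so $G_{k+1}\ge G_k$. Otherwise $L_{ref}$ is reset and $G_{k+1}=0$. This proves the first claim.

If $L_{ref}$ is never reset, summing (3.1) proves the second. Otherwise, from the first reset on,

$$\Phi_k=L_c^k+L_{ref}^k+4K\rho_{\max}^k$$

is finite, and it is bounded below because $\Phi_k\ge2L_c^k$. It therefore suffices to show that

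$$\Phi_{k+1}\le\Phi_k-T_k/2. \tag{3.2}$$

Without a reset, this follows from (3.1). With a reset,

$$\Phi_{k+1}-\Phi_k=2N_{k+1}-2T_k-G_k-4K(\rho_{\max}^k-\rho_{\max}^{k+1}).$$

If $\rho_{\max}$ is kept, then $2N_{k+1}<G_k+T_k$ by (2.7). If it is halved, then $2N_{k+1}\le2K\rho_{\max}^k=4K(\rho_{\max}^k-\rho_{\max}^{k+1})$ by Lemma 1. In both cases the difference is at most $-T_k$. □

The last lemma says that, while $\zeta^k$ is not small, $T_k$ controls both $\rho_{\max}^k$ and the length of the whole iteration.

**Lemma 3** *Under H1–H4, C1 and C2, for each $\epsilon>0$ there is $\gamma>0$ such that $\|\zeta^k\|\ge\epsilon$ implies*

$$\sqrt{\rho_{\max}^k}+\|x_c^{k+1}-x_c^k\|\le\gamma T_k. \tag{3.3}$$

*Proof* Here constants may depend on $\epsilon$. Let $M\ge1$ bound $\|\Lambda^k\|$ and $\|B^k\|$. The step $-t\zeta^k/\|\zeta^k\|$ with $t=\min\{\Delta/M,\epsilon/M,1-\varepsilon_\mu\}$ is admissible. So, by (2.5), there is a constant $a>0$ such that

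$$q_k(\delta_t)\le-\epsilon t+Mt^2/2\le-\epsilon t/2\le-a\min\{\Delta,1\}. \tag{3.4}$$

Suppose that $\Delta\le1$. By C2 and H4, $\delta_t=\mathcal O(\Delta)$ and $\delta_{soc}=\mathcal O(\Delta^2)$. As functions of $w$, $h(z_c^k+\Lambda^kw)$ and $L(z_c^k+\Lambda^kw,\lambda^k,\mu^k)$ have Jacobian $A^k$ and gradient $\zeta^k$ at $0$. Their second derivatives are uniformly bounded on the segment from $0$ to $\delta_t+\delta_{soc}$. This follows from H1 and H2, except for the barrier, which contributes diagonal entries $\mu^k/(1+w_{s_i})^2\le\mu^0/\varepsilon_\mu^2$. Since $A^k\delta_t=0$, Taylor's theorem gives a constant $C>0$ with

$$\begin{gathered}\|z^+-z_c^k\|\le C\Delta,\qquad\|h(z^+)\|\le\rho^k+C\Delta^2,\\ L(z^+,\lambda^k,\mu^k)-L_c^k\le q_k(\delta_t)+C\Delta^2.\end{gathered} \tag{3.5}$$

Choose $\theta>0$ so small that $C\theta^2\le1$ and $\theta\sqrt{\rho^k}\le\min\{1,\Delta_{\min},(1-\eta_1)a/C\}$ for all $k$. By (3.4) and (3.5), both tests in (2.6) are passed whenever $\Delta$ lies in

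$$J_k=\big[\alpha_R\theta\sqrt{\rho^k},\ \theta\sqrt{\rho^k}\big].$$

By C1, the trial radii do not start below $J_k$, and they cannot jump over it. If $\Delta_k$ is the accepted radius and $\tau_k=\min\{\Delta_k,1\}$, we thus have $\sqrt{\rho^k}=\mathcal O(\tau_k)$.

Consequently, $\sqrt{\rho_{\max}^k}=\mathcal O(\tau_k)$ by (2.3), and $\|z_c^{k+1}-z^k\|=\mathcal O(\tau_k)$ by Lemma 1. Also $\|z^k-z_c^k\|=\mathcal O(\tau_k)$, by (3.5) if $\Delta_k\le1$ and by H2 otherwise. Since (2.6) and (3.4) give $T_k\ge\eta_1a\tau_k$, we obtain (3.3). □

We can now prove the main result.

**Theorem 1** *Suppose that DCI, with conventions C1 and C2, generates an infinite sequence, and that H1–H4 hold. Then $\{x_c^k\}$ has a limit point, and every limit point is stationary for (2.1).*

*Proof* Limit points exist by H2. Suppose that one of them, $x^*$, is not stationary. Then there is $\epsilon>0$ such that, for all large $k$,

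$$\|x_c^k-x^*\|\le\epsilon\quad\Longrightarrow\quad\|\zeta^k\|\ge\epsilon. \tag{3.6}$$

Indeed, otherwise there is a subsequence along which $x_c^k\to x^*$, $\zeta^k\to0$ and, by H2, $\lambda^k\to\lambda^*$. Along it, (2.2)–(2.4) give $\rho^k\to0$, $h(z_c^k)\to0$, $\mu^k\to0$ and $\lambda_I^*\le0$. Thus $c_E(x^*)=0$ and $s_c^k\to c_I(x^*)\ge0$. The two blocks of $\zeta^k\to0$ give the remaining conditions for $x^*$ to be stationary.

Take $\gamma$ from Lemma 3. By Lemma 2, we can choose an arbitrarily large $j$ with

$$\|x_c^j-x^*\|+\gamma\sum_{k\ge j}T_k\le\epsilon .$$

Induction with (3.6) and (3.3) gives $\|x_c^k-x^*\|\le\|x_c^j-x^*\|+\gamma\sum_{i=j}^{k-1}T_i\le\epsilon$ for all $k\ge j$. So (3.3) holds for all these $k$, and

$$0<\rho_{\max}^k\le\gamma^2T_k^2\longrightarrow0 .$$

But then Lemmas 1 and 2 give, for all large $k$,

$$2N_{k+1}\le2K\gamma^2T_k^2<T_k\le G_k+T_k .$$

By (2.7), $\rho_{\max}$ is halved only finitely often, which contradicts $\rho_{\max}^k\to0$. □

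This contains both parts of [8, Theorem 1]. The second part is stated there under the additional conditions

$$\|z^k-z_c^k\|=\mathcal O(\|\zeta^k\|),\quad\|\lambda^{k+1}-\lambda^k\|=\mathcal O(\|\zeta^k\|),\quad(\lambda_I^{k+1})^T(s_c^{k+1}-s^k)=\mathcal O(\|\zeta^k\|\rho^k), \tag{3.7}$$

none of which was needed.

### 3.1 The unscaled trust region

The proof of Theorem 1 is complete, and this subsection only examines the role of C2. With the unscaled region and an arbitrary bounded $B^k$, H1–H4 and C1 do not give even one stationary limit point.

**Example** The problem $\min x_1+x_2$ subject to $x_2\ge0$ has no stationary point. Here $h(z)=x_2-s$, so H3 is met by setting $x_2=s$. Take $z^0=(0,1,1)$, $B^k=\operatorname{diag}(0,0,-20)$, $\delta_{soc}=0$ and $\varepsilon_\mu=\eta_1=\frac12$, and start every iteration with $\Delta=1$.

All iterates have $h=0$. Hence no restoration occurs, and the rule of [8] sets $\mu^k=0$. At a point with slack $s\in(0,1]$, the least squares multiplier used in [8] is $\lambda^k=-1/(1+s^2)$, and

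$$\zeta^k=\Big(1,\ \frac{s^2}{1+s^2},\ \frac{s}{1+s^2}\Big).$$

Steps with $A^k\delta=0$ have the form $\Lambda^k\delta=-(u,v,v)$, and $q_k(\delta)=-u-v-10(v/s)^2$. The steps $-t\zeta^k$ have this form with $u,v\ge0$, so the choice $u=\Delta$, $v=\min\{\Delta,s/2\}$ satisfies (2.5).

This choice is accepted exactly when $10(v/s)^2\le u+v$, which holds for small $\Delta$ and fails if $v=s/2$. Every accepted step therefore has $u=v<s/2$, and the iterates remain in the bounded set $0<x_1+1=x_2=s\le1$. Since $\|\zeta^k\|\ge1$, the method does not stop for any tolerance below $1$. It generates an infinite sequence satisfying H1–H4 and C1.

The example uses a poor approximation of the slack block of the scaled Hessian, whose exact value is $\mu^kI$. With the exact block, and H4 stated for the unscaled step, C2 is unnecessary.

**Theorem 2** *For the unscaled region, Theorem 1 remains true if C2 is replaced by the conditions that $B_s^k-\mu^kI$ is positive semidefinite and that $\|\delta_{soc}\|=\mathcal O(\|\Lambda^k\delta_t\|^2)$ in every trial.*

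*Proof* Lemmas 1 and 2 do not use C2, and (3.1) or (3.2) shows that $L_c^k$ is bounded above. If $\inf_k\mu^k>0$, then $\beta(z_c^k)$ is also bounded above. The slacks $s_c^k$ then stay away from zero, so C2 holds.

Otherwise $\mu^k\to0$, and (2.4) gives $\mu^k\le\sqrt{\alpha_\rho\mu^k}\,\rho^k=o(\rho^k)$. For $\Delta\le1$, we have $z^+-z_c^k=\Lambda^k\delta_t+\mathcal O(\Delta^2)=\mathcal O(\Delta)$. With Taylor's theorem in the variable $z$, this gives the first two bounds in (3.5). Writing $\delta_t=(\delta_x,\delta_s)$, it also shows that $f+(\lambda^k)^Th$ changes by

$$(\zeta^k)^T\delta_t+\mu^ke^T\delta_s+\mathcal O(\Delta^2)\le q_k(\delta_t)+\mu^k\big(e^T\delta_s-\tfrac12\|\delta_s\|^2\big)+\mathcal O(\Delta^2).$$

Here $e^T\delta_s-\frac12\|\delta_s\|^2\le m_I/2$, and the barrier term increases by at most $\mu^km_I\ln(1/\varepsilon_\mu)$. Hence (3.5) holds, with a suitable $C$, whenever $\sqrt{\mu^k}\le\Delta\le1$.

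For large $k$ this range contains $J_k$, so the proof of Lemma 3 applies to all large $k$. The proof of Theorem 1 needs nothing more. □

## 4 Conclusion

The rules that update $\rho_{\max}$ and $L_{ref}$ make DCI a descent method for $L+L_{ref}+4K\rho_{\max}$. Under H1–H4, C1 and C2, this fact and two estimates for a single iteration show that every limit point is stationary.

The argument needs no positive lower bound on $\rho_{\max}$, and it provides none. The local analysis in [8] uses such a bound, obtained from (3.7). We have not examined whether those conditions can be removed there as well.
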